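# Differentiating K Gradient Steps on a Convex Loss with Lipschitz Hessian: Tight Bounds on Second-Order Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated multi-level compositional AUC maximization differentiates an AUC loss through $K$ inner gradient steps. The chain rule does this with one oracle query per level. We determine how far this cost can be reduced for one gradient evaluation. We assume that all levels use the same convex $L$-smooth loss with a Lipschitz Hessian, that the step size is at most $1/L$, and that the starting point lies within a bounded distance of a minimizer. Each query returns the exact value, gradient and Hessian of the loss, and the dimension is unrestricted. With the regularity constants fixed and the error $\epsilon$ small, deterministic algorithms need $\Theta(K)$ queries. Randomized algorithms, with error measured in expectation, need

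$$\Theta\big(\min\{K,\ K^{8/11}\epsilon^{-6/11}\}\big)$$

queries. The upper bound rests on a new regularity estimate for convex functions along gradient descent trajectories. At fixed accuracy, the gradient of the inner function is polynomially more expensive in queries than its value.

## 1. Introduction

Compositional training for AUC maximization evaluates the AUC loss after a gradient step on the cross-entropy loss (Yuan et al., 2022; Zhang et al., 2023). Zhang et al. (2024) replaced this step with $K$ steps and proposed the federated algorithm LocalSMCGDAM. They call its rate level-independent because $K$ does not enter the exponent of $1/\epsilon$.

The number of levels still affects the cost in two ways. First, every iteration queries the inner map and its Jacobian at all $K$ levels. Second, the smoothness constant of the inner function in their Lemma B.1 grows linearly in $K$, even when every level is nonexpansive.

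The first cost looks avoidable. If all levels use the same convex loss, late iterates are only $O(1/K)$ apart, so neighboring queries return almost the same information. This raises a question: **how many queries are needed to compute the gradient of $K$ inner steps?**

We answer it up to constant factors for convex inner losses with a Lipschitz Hessian, a step size of at most $1/L$, a bounded distance to a minimizer, and an exact second-order oracle. Our contributions are as follows.

- We prove that small error $\epsilon$ requires $\Omega(K)$ deterministic queries and $\Omega(\min\{K,K^{8/11}\epsilon^{-6/11}\})$ randomized queries. The hard instances satisfy the assumptions of Zhang et al. (2024) with identical devices and no noise.
- We give a randomized algorithm that matches the second bound in both $K$ and $\epsilon$.
- We deduce a polynomial separation between differentiation and evaluation. At fixed accuracy, the value of the inner function needs only $O(\sqrt{K\log K})$ queries.

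These results count the queries for one gradient evaluation. They do not bound arithmetic cost, and the lower bounds cannot simply be multiplied by the iteration count of an optimizer.

## 2. Related Work

### 2.1. Multi-Level Compositional Optimization

The dependence of multi-level stochastic optimization on $\epsilon$ has been studied in detail (Zhang & Xiao, 2021; Balasubramanian et al., 2022; Jiang et al., 2022; 2026), including in federated settings (Gao, 2024; Zhang et al., 2024). These methods treat the levels as unrelated functions and query each of them.

For unrolled optimization, Shaban et al. (2019) and Grazzi et al. (2020) bound the error of approximate hypergradients under strong convexity or contraction. Scieur et al. (2022) analyze unrolled Jacobians for quadratics. Parallel-in-time methods (Gonzalez et al., 2025; Araújo et al., 2026) reduce sequential depth but still evaluate every step. We know of no earlier tight query bound for differentiating $K$ steps on a general convex loss.

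### 2.2. Randomized Integration of Differential Equations

The closest work concerns initial value problems. Kacewicz (2006), Heinrich & Milla (2008) and Daun (2011) showed that random sampling of the defect of a local model improves the optimal order by $1/2$. We use their sampling idea, the local linearization of exponential integrators (Hochbruck et al., 2009), and the method of hiding independent bumps (Bakhvalov, 1959).

That theory treats the product of the time horizon and the Lipschitz constant as fixed. Here the product is of order $K$, so the dependence on it is the quantity to be determined. Our deterministic lower bound is a direct bump argument, while the two randomized bounds need new uses of convexity. Measuring local error by the decrease of the squared speed follows Nochetto et al. (2000).

## 3. Computing the Multi-Level Compositional Gradient

### 3.1. Preliminaries

Let $\mathcal L$ be the inner loss on a device and $\eta'$ the inner step size. Write

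$$\psi=\eta'\mathcal L,\qquad g(x)=x-\nabla\psi(x),\qquad H(x)=\nabla^2\psi(x),\qquad G=g^K,$$

where $g^K$ is the $K$-fold composition. With $x_k=g^k(x_0)$ and $H_k=H(x_k)$, the chain rule gives

$$\nabla G(x_0)v=(I-H_0)(I-H_1)\cdots(I-H_{K-1})v. \tag{1}$$

With $N$ devices, the primal objective of Zhang et al. (2024) is

$$\Phi(x)=\phi\Big(\tfrac1N\big(G_1(x)+\dots+G_N(x)\big)\Big),$$

where $\phi$ is the average outer loss maximized over the dual variable. Thus $\nabla\Phi$ is an average of vectors of the form (1), with $v$ a gradient of $\phi$.

### 3.2. Problem Definition

An algorithm receives $K$, $x_0$, a vector $v$ with $\|v\|\le1$, and the constants in Assumptions 4.1 and 4.2. A query at any point $x$ returns $\psi(x)$, $g(x)$ and $\nabla g(x)$. The algorithm must output $\hat u$ with

$$\mathbb E\|\hat u-\nabla G(x_0)v\|\le\epsilon .$$

Let $\mathrm{Det}(K,\epsilon)$ and $\mathrm{Rand}(K,\epsilon)$ be the least worst-case numbers of queries with which deterministic and randomized algorithms achieve this on all admissible instances in all dimensions.

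**Key Challenges.** An error $e$ in the trajectory can change each factor of (1) by order $e$. We therefore aim to locate the trajectory to accuracy $\epsilon/K$. Suppose that we use $n$ quadratic models and sample their defects. Taylor's theorem bounds each defect by $O(n^{-2})$, which suggests a gradient error of $K^2n^{-5/2}$ and a cost of $K^{4/5}$. Reaching $K^{8/11}$ requires showing that convexity forces smaller defects.

### 3.3. Algorithm

Fix a parameter $Q\in[4K^{8/11},K]$. For each power of two $T\le K$, let $w$ be the largest power of two not exceeding $\max\{1,(T/Q)(K/T)^{1/11}\}$. Split the *phase* $[T,2T]$ into $n=T/w$ *windows* of $w$ steps, and set $\lambda=(Tn^2)^{-1/3}$. The step $[0,1]$ is also a window. Windows of length one are computed exactly in both passes.

**Algorithm 1** Randomized chord correction

*Forward pass.* Set $\hat x_0=x_0$. For each window $[t,t+w]$ with $w\ge2$:

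1. Query $\hat a=\hat x_t$. Put $\hat H=H(\hat a)$, $M=I-\hat H$, $\ell(x)=g(\hat a)+M(x-\hat a)$ and $r=\ell-g$.
2. Query $\hat b=\ell^w(\hat a)$. Set $p_0=\hat a$ and $p_{j+1}=\ell(p_j)-\frac jw r(\hat b)$. Record $\hat x_{t+j}=p_j$ for $j<w$.
3. Let $P_a,P_b$ be the quadratic Taylor polynomials of $\psi$ at $\hat a,\hat b$. Compute
$$\hat E=\min\big\{P_b(b)-P_a(a)-\langle\nabla P_a(a),b-a\rangle:\ \|a-\hat a\|,\|b-\hat b\|\le C_0/T\big\},$$
and set $S=1+\lceil\max\{\hat E,0\}/\lambda^3\rceil$.
4. Draw $j_1,\dots,j_S$ independently and uniformly from $\{0,\dots,w-1\}$. Query the defects $d_j=r(p_j)-\frac jw r(\hat b)$ at these indices, and set
$$\hat x_{t+w}=p_w-\frac wS\sum_{s=1}^S M^{w-1-j_s}d_{j_s}.$$

*Backward pass.* Truncate the windows at $K$ and set $U=v$. For each window in reverse order, with $w$ its length:

5. Draw a fresh uniform $j\in\{0,\dots,w-1\}$, query $p_j$, and set
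$$U\leftarrow\big[M^w-wM^j(H(p_j)-\hat H)M^{w-1-j}\big]U.$$

Output the projection of $U$ onto the unit ball. If the forward pass would exceed $C_1Q$ queries, stop and output $0$.

The constants $C_0,C_1$ are fixed in Appendix B. Step 3 uses no queries. It assigns more samples to windows in which the loss curves more along the path.

## 4. Theoretical Analysis

**Assumption 4.1.** For all $x,x'$, we have $0\preceq H(x)\preceq I$ and $\|H(x)-H(x')\|\le L_g\|x-x'\|$.

**Assumption 4.2.** The function $\psi$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.

Assumption 4.1 implies the inner-level regularity assumption of Zhang et al. (2024) with $C_g=1$. Rescaling space preserves (1) and the product $L_gD$. We regard this product as a fixed positive number. All hidden constants, including those in $\lesssim$, depend only on it unless stated otherwise.

**Theorem 4.3 (Lower bounds).** *Under Assumptions 4.1 and 4.2, there is $\epsilon_0>0$ such that for all $K\ge1$ and $0<\epsilon\le\epsilon_0$,*

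$$\mathrm{Det}(K,\epsilon)=\Omega(K),\qquad \mathrm{Rand}(K,\epsilon)=\Omega\big(\min\{K,K^{8/11}\epsilon^{-6/11}\}\big).$$

*The first bound holds in dimension two, and the second in dimension $O(K)$.*

**Theorem 4.4 (Upper bound).** *Under Assumptions 4.1 and 4.2, Algorithm 1 makes $O(Q)$ queries and has expected error $O(K^{4/3}Q^{-11/6})$. Consequently, for $0<\epsilon\le1$,*

$$\mathrm{Rand}(K,\epsilon)=O\big(\min\{K,K^{8/11}\epsilon^{-6/11}\}\big).$$

**Corollary 4.5.** *Suppose that every device satisfies Assumptions 4.1 and 4.2. Suppose also that $\phi$ is 1-Lipschitz, and that $\nabla\phi$ is $L_\phi$-Lipschitz and available exactly to the server. Then $\nabla\Phi(x_0)$ can be computed to expected error $\epsilon\le1$ in two communication rounds with $O(\min\{K,K^{8/11}\epsilon^{-6/11}\})$ queries per device. The constant also depends on $L_\phi$. For $\epsilon\le\epsilon_0$, the lower bounds of Theorem 4.3 apply to the total number of queries, even with identical devices, $L_\phi=1$ and unlimited communication.*

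*Remark 4.6.* The chain rule computes (1) with $K$ queries. Hence the linear cost of the level-by-level evaluation in LocalSMCGDAM is optimal for deterministic evaluation. It is also optimal for randomized evaluation when $\epsilon\le\min\{\epsilon_0,K^{-1/2}\}$. At fixed small $\epsilon$, the best possible saving is a factor of order $K^{3/11}$.

*Remark 4.7.* In arithmetic complexity, a gradient costs at most a constant times the value (Baur & Strassen, 1983). The analogous statement for queries fails here. At fixed accuracy, Lemma C.1 computes $G(x_0)$ deterministically with $O(\sqrt{K\log K})$ queries, which is polynomially below both lower bounds.

**Proof sketch.** For the randomized lower bound, one coordinate acts as a clock and passes through $n$ windows. In each window, a hidden bit decides whether a fresh coordinate is pushed. Curvature $1/K$ in the clock direction keeps the loss convex under a push of height $\lambda^3=1/(Kn^2)$. A Lipschitz Hessian allows this height over a width $\lambda$, so the force is $\lambda^2$. The $n$ orthogonal pushes displace the trajectory by $\sqrt n\,(K/n)\lambda^2$. A cubic term converts this into a change in (1) that is $K$ times larger, namely $K^{4/3}n^{-11/6}$.

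For the upper bound, we show that no convex loss behaves worse. The Hessian is almost midpoint convex along the trajectory. Iterating this fact over dyadic scales splits each defect into two parts. One has typical size $\lambda^2$. The other lies in directions of high curvature, and the next window contracts it to that size.

## 5. Conclusion

For a convex inner loss under Assumptions 4.1 and 4.2, we determined the deterministic and randomized second-order query complexity of the $K$-level compositional gradient. The lower bounds also hold for algorithms restricted to gradients and Hessian-vector products, but our upper bound uses full Hessians. We leave open the optimal exponent for that weaker oracle, for noisy oracles, and for special losses such as logistic regression.

## References

Araújo, G. H. M., Krzysik, O. A., and De Sterck, H. Parallel-in-iteration optimization using multigrid reduction in time. *ETNA*, 66:32–63, 2026.

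Bakhvalov, N. S. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.

Balasubramanian, K., Ghadimi, S., and Nguyen, A. Stochastic multilevel composition optimization algorithms with level-independent convergence rates. *SIAM J. Optim.*, 2022.

Baur, W. and Strassen, V. The complexity of partial derivatives. *Theor. Comput. Sci.*, 1983.

Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

Daun, T. On the randomized solution of initial value problems. *J. Complexity*, 2011.

Gao, H. A doubly recursive stochastic compositional gradient descent method for federated multi-level compositional optimization. *ICML*, 2024.

Gonzalez, X., Kozachkov, L., Zoltowski, D. M., Clarkson, K. L., and Linderman, S. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

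Grazzi, R., Franceschi, L., Pontil, M., and Salzo, S. On the iteration complexity of hypergradient computation. *ICML*, 2020.

Heinrich, S. and Milla, B. The randomized complexity of initial value problems. *J. Complexity*, 2008.

Hochbruck, M., Ostermann, A., and Schweitzer, J. Exponential Rosenbrock-type methods. *SIAM J. Numer. Anal.*, 2009.

Jiang, W., Wang, B., Wang, Y., Zhang, L., and Yang, T. Optimal algorithms for stochastic multi-level compositional optimization. *ICML*, 2022.

Jiang, W., Yan, R., Yang, S., Wan, Y., Zhang, L., and Li, Z. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026.

Kacewicz, B. Almost optimal solution of initial-value problems by randomized and quantum algorithms. *J. Complexity*, 2006.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Nochetto, R. H., Savaré, G., and Verdi, C. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 2000.

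Schmidt, M., Le Roux, N., and Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

Scieur, D., Bertrand, Q., Gidel, G., and Pedregosa, F. The curse of unrolling: Rate of differentiating through optimization. *NeurIPS*, 2022.

Shaban, A., Cheng, C.-A., Hatch, N., and Boots, B. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019.

Yuan, Z., Guo, Z., Chawla, N., and Yang, T. Compositional training for end-to-end deep AUC maximization. *ICLR*, 2022.

Zhang, J. and Xiao, L. Multilevel composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021.

Zhang, X., Zhang, Y., Yang, T., Souvenir, R., and Gao, H. Federated compositional deep AUC maximization. arXiv:2304.10101, 2023.

Zhang, X., Payani, A., Lee, M., Souvenir, R., and Gao, H. A federated stochastic multi-level compositional minimax algorithm for deep AUC maximization. *ICML*, 2024.

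## A. Appendix: Proof of Theorem 4.3

The losses $0$ and $\frac12\|x\|^2$ show that one query is always needed, so we may assume that $K$ is large. Fix three smooth functions:

- $\chi:\mathbb R\to[0,1]$ is compactly supported in $(0,1)$ and equals 1 on $[1/3,2/3]$.
- $\pi$ is convex, vanishes on $(-\infty,0]$, and has $\pi'=1$ on $[1/2,\infty)$.
- $\tau$ equals 1 on $(-\infty,2]$ and vanishes on $[4,\infty)$.

For $1\le i\le n$, put $\chi_i(s)=\chi(ns-i+1)$. These functions have disjoint supports. Let $\gamma>0$ be a small constant.

### A.1. Randomized Algorithms

Let $K^{8/11}\le n\le K/12$ and $\lambda=(Kn^2)^{-1/3}$, so that $n\lambda\le1$. The variable is $x=(s,u,z,\bar u)$, with $s,z\in\mathbb R$ and $u,\bar u\in\mathbb R^n$. For $\sigma\in\{0,1\}^n$, define

$$\begin{aligned}\psi_\sigma(x)={}&\frac{(s-3)^2+\|u\|^2+z^2+\|\bar u\|^2}{2K}+\gamma\lambda^3\sum_{i=1}^n\pi\Big(\sigma_i\chi_i(s)-\frac{u_i}\lambda\Big)\\&-\gamma z\langle u,\bar u\rangle\,\tau\big(K^2(\|u\|^2+z^2+\|\bar u\|^2)\big).\end{aligned}$$

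Take $x_0=0$ and let $v$ be the unit vector of coordinate $z$.

**Lemma A.1.** *For small $\gamma$, each $\psi_\sigma$ satisfies Assumptions 4.1 and 4.2 with $L_g=O(\gamma)$ and $D=3$.*

*Proof.* The last term equals $\gamma K^{-3}R(Kx)$, where the first three derivatives of $R$ are bounded in operator norm independently of $n$. Its Hessian is therefore $O(\gamma/K)$ and its third derivative is $O(\gamma)$.

The Hessian of the sum is a positive semidefinite matrix plus an $(s,s)$ entry of size $O(\gamma\lambda^3n^2)=O(\gamma/K)$. The quadratic term thus makes $\psi_\sigma$ convex for small $\gamma$.

Near any point, at most one $\chi_i$ is nonzero. For $m\in\{2,3\}$, the $m$-th derivative of the sum in a unit direction $h$ is therefore at most a constant times

$$\gamma\lambda^3\Big(n^m|h_s|^m+\lambda^{-m}\sum_i|h_{u_i}|^m\Big)=O(\gamma).$$

This gives $H\preceq I$ and $L_g=O(\gamma)$. Finally, the gradient vanishes at $(3,0,0,0)$. ∎

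Decreasing $\gamma$ and rescaling space gives any prescribed $L_g$ and $D$.

**Lemma A.2.** *Let $a=K\lambda^2/n$. The $\bar u_i$-coordinate of $\nabla G(0)v$ is zero if $\sigma_i=0$, and is at least $c\gamma^2Ka$ if $\sigma_i=1$. Here $c>0$ is absolute.*

*Proof.* The gradient of the last term vanishes when $z=0$ and $\bar u=0$, so the trajectory stays in this subspace. The clock satisfies

$$s_{k+1}-s_k=(3-s_k)/K+O(\gamma\lambda^3n).$$

While $s_k\in[0,1]$, this increment lies in $[3/(2K),4/K]$. Hence $s_k\ge1$ for all $k\ge3K/4$. The clock spends at most $K/n$ steps in the support of $\chi_i$, and at least $\lfloor K/(12n)\rfloor\ge K/(24n)$ steps where $\chi_i=1$.

The coordinate $u_i$ evolves as

$$u_{i,k+1}=(1-1/K)u_{i,k}+\gamma\lambda^2\pi'\big(\sigma_i\chi_i(s_k)-u_{i,k}/\lambda\big).$$

It is nonnegative, and the last term vanishes unless $\sigma_i\chi_i(s_k)>0$. Thus $u_{i,k}\le\gamma a\sigma_i$. Since $a/\lambda=K^{2/3}n^{-5/3}\le1$, we have $u_{i,k}\le\lambda/2$. Therefore $\pi'=1$ whenever $\sigma_i\chi_i(s_k)=1$. Using $(1-1/K)^K\ge1/4$, we obtain

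$$u_{i,k}\ge\gamma a\sigma_i/96\qquad(3K/4\le k\le K).$$

Also, $K\|u_k\|\le\gamma Ka\sqrt n=\gamma K^{4/3}n^{-11/6}\le1$. So the cutoff $\tau$ equals 1 near the trajectory. There, $I-H_k$ is block diagonal with respect to $(s,u)$ and $(z,\bar u)$, and its second block is

$$(1-1/K)I+\gamma\begin{pmatrix}0&u_k^\top\\u_k&0\end{pmatrix}.$$

If $\sigma_i=0$, coordinate $\bar u_i$ is uncoupled from the others. If $\sigma_i=1$, we use that all entries of these blocks are nonnegative. Keeping only the terms of (1) with exactly one off-diagonal factor gives the lower bound $\frac\gamma4\sum_{k<K}u_{i,k}\ge c\gamma^2Ka$. ∎

Now draw $\sigma$ uniformly and fix the seed of an algorithm with at most $n/2$ queries. Each answer depends on at most one bit, whose index is determined by the query's coordinate $s$. Reveal that bit to the algorithm. At the end, at least $n/2$ bits remain independent and uniform.

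Decode each of these bits by comparing the corresponding output coordinate with $c\gamma^2Ka/2$. With probability at least $1/2$, at least $n/4$ bits are decoded incorrectly. By Lemma A.2, each such coordinate has error at least $c\gamma^2Ka/2$. Thus some $\sigma$ has expected error at least

$$c'Ka\sqrt n=c'K^{4/3}n^{-11/6}.$$

Choose $n=\lfloor\min\{K/12,(c'K^{4/3}/(2\epsilon))^{6/11}\}\rfloor$. For small $\epsilon_0$ and large $K$, we have $n\ge K^{8/11}$, and the expected error exceeds $\epsilon$. This proves the randomized bound.

### A.2. Deterministic Algorithms

Let $n=\lfloor K/12\rfloor$ and

$$\psi_\sigma(s,z)=\frac{(s-3)^2+z^2}{2K}-\frac\gamma n z^2\tau(n^2z^2)\sum_i\sigma_i\chi_i(s).$$

The perturbation has Hessian $O(\gamma/K)$ and third derivative $O(\gamma)$, so these instances are admissible as before. The trajectory from 0 has $z=0$, and the same clock estimates hold. For the same $v$, the $z$-coordinate of (1) is

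$$\prod_{k<K}\Big(1-\frac1K+\frac{2\gamma}n\sum_i\sigma_i\chi_i(s_k)\Big).$$

Run an algorithm with at most $n/2$ queries on $\sigma=0$. Then set $\sigma_i=1$ whenever no query has $s$ in the support of $\chi_i$. The answers do not change, but the product increases by at least

$$\frac14\cdot\frac n2\cdot\frac K{24n}\cdot\frac{2\gamma}n\ge\frac\gamma8.$$

The error is therefore at least $\gamma/16$ on one of the two instances. ∎

## B. Appendix: Proof of Theorem 4.4

Rescale so that $L_g=1$. Write $\xi_k=\nabla\psi(x_k)$ and

$$B(a,b)=\psi(b)-\psi(a)-\langle\nabla\psi(a),b-a\rangle.$$

We use three standard facts about convex 1-smooth functions (Nesterov, 2004; Beck & Teboulle, 2009):

- The map $g$ is nonexpansive, so $\|\xi_k\|$ is nonincreasing.
- $B(a,b)\ge\frac12\|\nabla\psi(a)-\nabla\psi(b)\|^2$.
- $\psi(x_k)-\psi(x^*)\le D^2/(2k)$.

The second fact, applied with $a=x_{k+1}$ and $b=x_k$, gives

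$$\psi(x_k)-\psi(x_{k+1})\ge\tfrac12\|\xi_k\|^2+\tfrac12\|\xi_{k+1}\|^2. \tag{2}$$

Summing (2) from $\lfloor k/2\rfloor$ to $k-1$ yields $\|\xi_k\|\le2D/k$ for $k\ge2$. This bound is immediate for $k=1$.

### B.1. Regularity Along the Trajectory

For $t<t'$, let $\omega[t,t']=\|\xi_t\|^2-\|\xi_{t'}\|^2$.

**Lemma B.1.** *Let $\omega=\omega[t,t+h]$. Then $B(x_t,x_{t+h})\le h\omega$. Moreover, for $0\le j\le h$,*

$$\Big\|x_{t+j}-\Big(1-\frac jh\Big)x_t-\frac jh x_{t+h}\Big\|\le3h\sqrt\omega .$$

*Proof.* For $j\ge1$, let $\bar\xi_j=(x_t-x_{t+j})/j$, so that $\|\bar\xi_j\|\le\|\xi_t\|$. By (2),

$$0\le B(x_t,x_{t+j})\le j\big(\langle\xi_t,\bar\xi_j\rangle-\|\xi_{t+h}\|^2\big)\le j\omega.$$

This proves the first claim and also gives $\|\bar\xi_j-\xi_t\|^2\le2\omega$. The vector in the second claim is $j(\bar\xi_h-\bar\xi_j)$. ∎

**Lemma B.2.** *Let $E\ge B(a,b)$, $\theta\in[0,1]$ and $c=(1-\theta)a+\theta b$.*

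*(i) If $\theta=1/2$, then $H(c)-3E^{1/3}I$ is bounded above by each of $\frac12(H(a)+H(b))$, $2H(a)$ and $2H(b)$.*

*(ii) Let $\kappa=\nabla\psi(c)-(1-\theta)\nabla\psi(a)-\theta\nabla\psi(b)$. Suppose that $E>0$, that $A\succeq E^{1/3}I$, and that $A\succeq(1-\theta)H(a)+\theta H(b)-H(c)$. Then $\kappa^\top A^{-1}\kappa\le4E$.*

*Proof.* The tangent inequality at $a$ gives $(1-\theta)\psi(a)+\theta\psi(b)-\psi(c)\le\theta E$. A quadratic Taylor expansion with increment $y$ has error at most $\|y\|^3/6$. Expanding the inequality $\psi(c+y)\le(1-\theta)\psi(a+y)+\theta\psi(b+y)$ therefore gives

$$\langle\kappa,y\rangle\le\theta E+\tfrac12y^\top\big[(1-\theta)H(a)+\theta H(b)-H(c)\big]y+\tfrac13\|y\|^3. \tag{3}$$

For (i), we may assume $E>0$ by continuity. Take $\|y\|=E^{1/3}$. Adding (3) for $y$ and $-y$ proves the first bound. Next, expand and add the two inequalities $\psi(c\pm y)\le\frac12\psi(a\pm2y)+\frac12\psi(b)$. This gives

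$$y^\top H(c)y\le E+2y^\top H(a)y+\tfrac53\|y\|^3,$$

which proves the second bound. The third follows by perturbing $b$ instead.

For (ii), assume $\kappa\ne0$ and take $y=\sqrt E\,A^{-1}\kappa/(\kappa^\top A^{-1}\kappa)^{1/2}$. Then $y^\top Ay=E$ and $\|y\|^3\le E$. So (3) gives $\sqrt E\,(\kappa^\top A^{-1}\kappa)^{1/2}\le2E$. ∎

Now fix a phase with $w\ge2$. The schedule gives

$$T\ge n\ge Q(T/K)^{1/11}\ge4T^{8/11}.$$

Put $\delta_T=\sqrt n\,w\lambda^2=T^{1/3}n^{-11/6}$. The following inequalities then hold:

$$\frac T{n^3}\le\frac1T\le\lambda,\qquad\frac1{Tn}\le\lambda^2,\qquad w^3\le n^2,\qquad\max\Big\{\frac T{n^3},\frac{T^{3/2}}{n^{7/2}}\Big\}\le\delta_T. \tag{4}$$

Let $\omega_i$ be the value of $\omega$ on window $i$, and let $\Delta_i=1/T+w\sqrt{\omega_i}$. Write $\operatorname{avg}$ for the average over the $n$ windows of the phase. Since $\sum_i\omega_i\le\|\xi_T\|^2\lesssim T^{-2}$,

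$$\operatorname{avg}\,w\omega_i\lesssim\lambda^3,\qquad\operatorname{avg}\,\Delta_i^2\lesssim T^{-2}. \tag{5}$$

**Lemma B.3.** *There are deterministic nonnegative numbers $\alpha\lesssim w\lambda$ and $m_i$, with $\operatorname{avg}m_i\lesssim\lambda$, such that for all indices $k,k'$ in window $i$,*

$$H_{k'}-H_k\preceq\alpha H_k+m_iI.$$

*Proof.* Let $2^J$ be the largest power of two not exceeding

$$\frac1{4w\lambda}=\tfrac14n^{5/3}T^{-2/3}\in[1,n/4],$$

and set $\alpha=2^{-J}$. For $0\le l\le J$, extend window $i$ by $2^{l+1}w$ steps on both sides. Let $\omega_{i,l}$ be the value of $\omega$ on the extended interval. These intervals lie in $[T/2,\infty)$, and for fixed $l$ each step belongs to $O(2^l)$ of them. Hence

$$\operatorname{avg}\,\omega_{i,l}\lesssim2^l/(nT^2).$$

Put $s=k'-k$ and $X_l=H_{k+2^ls}-H_k$. Apply Lemmas B.1 and B.2(i) to the chord between $x_k$ and $x_{k+2^{l+1}s}$, with the earlier endpoint as $a$. Then move from its midpoint to $x_{k+2^ls}$ using the Lipschitz bound on $H$. We obtain

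$$X_l\preceq\tfrac12X_{l+1}+m_{i,l}I,\qquad X_J\preceq H_k+m_{i,J}I,$$

where $m_{i,l}=C\big[(2^lw\omega_{i,l})^{1/3}+2^lw\sqrt{\omega_{i,l}}\big]$.

Iterating proves the matrix inequality with $m_i=\sum_{l\le J}2^{-l}m_{i,l}$. By concavity,

$$\operatorname{avg}\,m_i\lesssim\sum_{l\le J}\big(2^{-l/3}\lambda+2^{l/2}n^{-3/2}\big)\lesssim\lambda+2^{J/2}n^{-3/2}\lesssim\lambda.\qquad∎$$

### B.2. The Forward Pass

Let $\Pi_i$ be the Jacobian of the exact steps of window $i$ along the true trajectory, so $\|\Pi_i\|\le1$. Window lengths are nondecreasing. For the analysis, append one more window of the same length after the last. Call a window $[t,t+w]$ *good* if $\|\hat x_t-x_t\|\le1/(8K)$.

**Lemma B.4.** *In a good window $i$ with $w\ge2$,*

$$\hat x_{t+w}=g^w(\hat x_t)+\beta_i+\nu_i,$$

*where $\nu_i$ has conditional mean zero and $\|\nu_i\|\lesssim\delta_T$. Also, $\|p_j-g^j(\hat x_t)\|\lesssim\delta_T$ for all $j\le w$. The three quantities*

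$$S,\qquad\|\beta_i\|,\qquad\mathbb E\big[\|\Pi_{i+1}\nu_i\|^2\mid\text{past}\big]$$

*have deterministic upper bounds whose sums over the phase are $O(n)$, $O(\delta_T)$ and $O(\delta_T^2)$, respectively.*

*Proof.* **Step 1: the local model.** Let $q_j=g^j(\hat a)$. Nonexpansiveness gives $\|q_j-x_{t+j}\|\le1/T$, so $\|q_j-\hat a\|\lesssim1/n$. On a ball of radius $O(1/n)$ about $\hat a$, the remainder $r$ has size $O(n^{-2})$ and Lipschitz constant $O(1/n)$.

Since $q_{j+1}=\ell(q_j)-r(q_j)$ and $\ell$ is nonexpansive,

$$\|\hat b-q_w\|\lesssim T/n^3,\qquad\|p_j-q_j\|\lesssim T/n^3.$$

By (4), we can fix $C_0$ so that $(x_t,x_{t+w})$ is feasible in Step 3 of the algorithm.

We also have $p_{j+1}=g(p_j)+d_j$, so $\|p_j-q_j\|\le w\max_l\|d_l\|$. Furthermore,

$$q_w=p_w-\sum_{j<w}M^{w-1-j}\big(d_j+r(q_j)-r(p_j)\big).$$

Step 4 of the algorithm estimates $\sum_jM^{w-1-j}d_j$ without bias. The stated decomposition follows, with

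$$\|\nu_i\|\lesssim T/n^3,\qquad\|\beta_i\|\lesssim\frac{w^2}n\max_j\|d_j\|. \tag{6}$$

**Step 2: the number of samples.** On the feasible set, the objective defining $\hat E$ differs from $B(a,b)$ by $O(T^{-3}+T^{-2}/n)=O(\lambda^3)$. Let $(a,b)$ be a minimizer. The true endpoints are feasible, so Lemma B.1 gives

$$B(a,b)\le E:=CS\lambda^3\lesssim\lambda^3+w\omega_i \tag{7}$$

for a suitable constant $C$. Together with (5), this proves the bound on $S$.

**Step 3: the bias.** For $\theta=j/w$, define $c$ and $\kappa_j$ from $(a,b)$ as in Lemma B.2. Affine terms cancel, so

$$\kappa_j=r(c)-(1-\theta)r(a)-\theta r(b).$$

Lemma B.1 gives $\|c-x_{t+j}\|\lesssim\Delta_i$. Since $\|p_j-x_{t+j}\|\lesssim1/T$, the Lipschitz bound on $r$ yields

$$\|d_j-\kappa_j\|\lesssim\Delta_i/n. \tag{8}$$

We claim that $\|\kappa_j\|^2\lesssim E/n$. If $E\le n^{-3}$, apply Lemma B.2(ii) with $A$ a large multiple of $I/n$. Otherwise, use $\|\kappa_j\|\lesssim n^{-2}$.

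By (6)–(8),

$$\|\beta_i\|\lesssim\frac{w^2}n\Big(\sqrt{(\lambda^3+w\omega_i)/n}+\Delta_i/n\Big).$$

By (4) and (5), these bounds sum to $O(T^{3/2}n^{-7/2})=O(\delta_T)$.

**Step 4: the variance.** Apply Lemma B.3 with $k=t+j$ and $k'\in\{t,t+w\}$. Moving from the trajectory to $a,b,c$ changes the Hessians by $O(\Delta_i)$. Replacing $\alpha H_{t+j}$ by $\alpha\hat H$ costs $O(\alpha/n)=O(\lambda)$. Therefore Lemma B.2(ii) applies with

$$A=\alpha\hat H+\tilde m_iI,\qquad\tilde m_i=C'\big(m_i+\Delta_i+(\lambda^3+w\omega_i)^{1/3}\big).$$

Here $C'$ is a large constant, $\tilde m_i\ge\lambda$, and $\operatorname{avg}\tilde m_i\lesssim\lambda$.

Each of the first $w$ step Jacobians in the next window is within $O(1/n)$ of $M$. Their product is thus within $O(w/n)$ of $M^w$. Since $h(1-h)^{2w}\le1/w$ on $[0,1]$, (4) gives

$$\|\Pi_{i+1}\hat H^{1/2}\|^2\lesssim\frac1w+\frac{w^2}{n^2}\lesssim\frac1w.$$

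The matrix $M$ commutes with $A$, and $\|A^{-1/2}\kappa_j\|^2\le4E$. Hence

$$\|\Pi_{i+1}M^{w-1-j}\kappa_j\|^2\lesssim E(\alpha/w+\tilde m_i)\lesssim S\lambda^3\tilde m_i.$$

Averaging $S$ independent samples and using (8), we get

$$\mathbb E\big[\|\Pi_{i+1}\nu_i\|^2\mid\text{past}\big]\lesssim w^2\big(\lambda^3\tilde m_i+\Delta_i^2/n^2\big).$$

By (4) and (5), the sum over the phase is $O(nw^2\lambda^4)=O(\delta_T^2)$. ∎

Let $\delta=K^{1/3}Q^{-11/6}$. In phases with $w\ge2$, we have $\delta_T\le\delta(T/K)^{1/6}$. In all phases, $n\le2Q(T/K)^{1/11}$. Both bounds sum geometrically. In particular, we can fix $C_1$ so that the query limit is never reached in a run whose windows are all good.

Number all windows consecutively, and let $e_i$ be the error at the start of window $i$. We analyze the forward pass without its query limit. Let $X$ be the maximum of $\|e_i\|$ up to and including the first window that is not good, or over all windows if there is none.

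**Lemma B.5.** $\mathbb EX\lesssim\delta$.

*Proof.* The Jacobian of $g^w$ is $w$-Lipschitz. In a good window of length $w_i$,

$$e_{i+1}=\Pi_ie_i+\zeta_i+\beta_i+\nu_i,\qquad\|\zeta_i\|\le\tfrac12w_i\|e_i\|^2,$$

with $\beta_i=\nu_i=0$ if $w_i=1$. Set $\nu_i=0$ from the first window that is not good onward. Define

$$Y_1=\nu_0=0,\qquad Y_{i+1}=\Pi_i(Y_i+\nu_{i-1}).$$

The contribution of the noise to $e_i$ is $Y_i+\nu_{i-1}$. Since $\sum_iw_i\le2K$, Lemma B.4 gives

$$X\le\max_i\|Y_i\|+O(\delta)+X/8.$$

Let $s_i$ be the deterministic variance bounds from Lemma B.4, with $s_0=0$. Then $\sum_is_i\lesssim\delta^2$. The matrices $\Pi_i$ are deterministic, and $Y_i$ is known before $\nu_{i-1}$ is drawn. Therefore $\|Y_i\|^2+\sum_{l\ge i-1}s_l$ is a nonnegative supermartingale. Its maximal inequality gives

$$\Pr\big(\max_i\|Y_i\|>y\big)\lesssim\delta^2/y^2.$$

Integrating proves $\mathbb E\max_i\|Y_i\|\lesssim\delta$, and the lemma follows. ∎

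### B.3. The Backward Pass

If $X>1/(8K)$, the output error is at most $2\le16KX$. Otherwise all windows are good, and

$$\|\hat x_k-x_k\|\le X+O(\delta)\qquad(k\le K).$$

Condition on such a forward pass. Replacing every $H_k$ in (1) by $H(\hat x_k)$ changes the result by $O(K(X+\delta))$.

Let $W_i$ be the product of these modified factors over window $i$. Let $\hat W_i$ be the random matrix in Step 5, and let $\bar W_i=\mathbb E\hat W_i$. Put $b_i=(w/n)^2$ for windows with $w\ge2$, and $b_i=0$ otherwise. Then

$$b:=\sum_ib_i\lesssim K^2/Q^3\le1.$$

The matrix $\bar W_i$ is the first-order expansion of $W_i$ in the differences $H(p_j)-\hat H$, each of which has norm $O(1/n)$. Hence

$$\|\bar W_i-W_i\|\lesssim b_i,\qquad\|\hat W_i-\bar W_i\|^2\lesssim b_i.$$

Since $\|W_i\|\le1$, products of consecutive $\bar W_i$ are bounded, and the full product differs from that of the $W_i$ by $O(b)$.

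Let $V_i=\mathbb E\|U-\mathbb EU\|^2$ after window $i$ is processed. Independence gives

$$V_i\le(1+O(b_i))V_{i+1}+O(b_i),$$

so the final variance is $O(b)$. Projection onto the unit ball cannot increase the error. By Lemma B.5 and $Q\le K$, the total expected error is

$$O(K\delta+\sqrt b)=O\big(K^{4/3}Q^{-11/6}+KQ^{-3/2}\big)=O\big(K^{4/3}Q^{-11/6}\big).$$

The backward pass uses one query per window, so the total is $O(Q)$. Finally, take $Q=CK^{8/11}\epsilon^{-6/11}$ with $C$ large. If this exceeds $K$, use the chain rule instead. ∎

## C. Appendix: Remaining Proofs

*Proof of Corollary 4.5.* If the required $Q$ exceeds $K$, each device uses the chain rule. Otherwise, each device runs the forward pass and projects $\hat x_K$ onto the ball of radius $2D$ about $x_0$. This ball contains $x_K$. A device that reaches its query limit returns $x_0$.

The error is $O(X+\delta)$ if all windows are good, and at most $4D=O(KX)$ otherwise. Its expectation is therefore $O(K\delta)$. The server averages these points and broadcasts the gradient $v$ of $\phi$ at the average.

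Each device then runs the backward pass with this $v$, and the server averages the results. Appendix B.3 conditions on the forward pass, so it allows $v$ to depend on that pass. Since $\|\nabla G\|\le1$ on every device, the total expected error is $O((1+L_\phi)K\delta)$.

For the lower bounds, give every device the same loss from Appendix A and the outer function $\sin z-y^2/2$, where $y$ is the dual variable. Since $z=0$ at $x_K$, we have $\nabla\Phi(0)=\nabla G(0)v$. A single algorithm can simulate all devices using their total number of queries. ∎

The last lemma is a routine inexact-gradient estimate in the manner of Schmidt et al. (2011). It is used only in Remark 4.7.

**Lemma C.1.** *Under Assumptions 4.1 and 4.2 with $L_g=1$, let $K\ge2$ and $0<\epsilon\le1$. Then $G(x_0)$ can be computed deterministically to error $\epsilon$ with $O(\sqrt{K\log K/\epsilon})$ queries.*

*Proof.* Iterate the linearization of $g$ at the last queried point. Query again whenever the iterate is farther than $\sqrt{\epsilon/K}$ from that point. The iterates satisfy $p_{k+1}=g(p_k)+r_k$ with $\|r_k\|\le\epsilon/K$, so $\|p_k-x_k\|\le\epsilon$ for $k\le K$.

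Normalize $\min\psi=0$. Smooth convexity gives

$$2\psi(g(p))\le\|p-x^*\|^2-\|g(p)-x^*\|^2,\qquad\psi(y+r)\le2\psi(y)+\|r\|^2.$$

Telescoping the first inequality and applying the second gives $\sum_{k=1}^K\psi(p_k)\lesssim1$. Smoothness also gives

$$\|\nabla\psi(p_k)\|^2\le2\psi(p_k)-2\psi(p_{k+1})+\|r_k\|^2.$$

Multiplying by $k$ and summing yields $\sum_{k<K}k\|\nabla\psi(p_k)\|^2\lesssim1$. By Cauchy–Schwarz, the path has length $O(\sqrt{\log K})$. Consecutive queries are separated by path length at least $\sqrt{\epsilon/K}$, which proves the claim. ∎
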